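\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\allowdisplaybreaks

\begin{document}
\title[The Controlled 2D Landau-Lifshitz-Gilbert Equation]
{A Short Proof of Global Solvability and Optimality Conditions for the Controlled 2D Landau-Lifshitz-Gilbert Equation with Small Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau-Lifshitz-Gilbert equation on a smooth bounded planar domain, with the Neumann condition, an $H^2$ initial magnetization and an applied field in $L^2(0,T;H^1)$. Patnaik and Sakthivel proved that it has a unique global regular solution when the initial exchange energy and the space-time $L^2$ norm of the field are small. We give a short proof based on one energy inequality and the inverse function theorem. It uses no Galerkin scheme and no semigroup theory. It also allows any threshold below sixteen times the original one, and gives a linear bound in place of an exponential one. For controls satisfying the same smallness condition, we then recover the existence of an optimal control and the first-order optimality condition.
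\end{abstract}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Gilbert (LLG) equation describes how the magnetization $m$ of a ferromagnet precesses about an effective field and relaxes towards it. Let the material occupy a smooth, bounded, connected open set $\Omega\subset\mathbb R^2$ with outer normal $\eta$, and put $\Omega_T=\Omega\times(0,T)$. If only exchange and an applied field $u:\Omega_T\to\mathbb R^3$ are retained, the effective field is $\Delta m+u$. With the physical constants equal to one, as in \cite{PS}, the problem reads
\begin{equation}\label{NLP}
\begin{cases}
m_t=m\times(\Delta m+u)-m\times\big(m\times(\Delta m+u)\big)&\text{in }\Omega_T,\\
\partial_\eta m=0&\text{on }\partial\Omega\times(0,T),\\
m(0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
The initial magnetization is always assumed to satisfy
\begin{equation}\label{IC}
m_0\in H^2(\Omega;\mathbb R^3),\qquad \partial_\eta m_0=0\ \text{ on }\partial\Omega,\qquad |m_0|=1.
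\end{equation}
Given targets $m_d\in L^2(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$, the control problem asks for a field that minimizes
\begin{equation}\label{CF}
\cJ(m,u)=\frac12\int_{\Omega_T}\big(|m-m_d|^2+|u|^2+|\nabla u|^2\big)\,dx\,dt+\frac12\int_\Omega|m(T)-m_\Omega|^2\,dx.
\end{equation}

For $u=0$, global weak solutions were constructed in \cite{AS}, and Struwe's analysis of the harmonic map flow on surfaces \cite{St} was carried over to the LLG equation in \cite{GH}. Carbou and Fabrie \cite{CF} obtained local regular solutions on bounded domains, and global ones for small planar data. Optimal control in one dimension was treated in \cite{DKPS}. The results reproved here are Theorems 2.1--2.4 of Patnaik and Sakthivel \cite{PS}. Their proof extends the method of \cite{CF}. It runs three Galerkin schemes, for the state, the linearized and the adjoint equations, each with its own estimates and passage to the limit. The same authors later showed that weak solutions with $\nabla m\in L^4(\Omega_T)$ are regular \cite{PS2}. A continuation criterion of this kind on $\mathbb R^2$, for $u=0$, is proved in \cite{CH}, where the local theory is quoted.

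Another route to local solutions goes through the general theory of parabolic systems; see \cite{DSS} for an approach by maximal $L^p$ regularity. Closest to our setting is the work of Huber \cite{Hu}, who applies the implicit function theorem near a regular energy minimizer and inverts the linearization by means of normally elliptic boundary problems and analytic semigroups. The only parabolic existence result that we quote is the one for the heat equation.

{\bf Global Solvability of \eqref{NLP}.} The main result is Theorem \ref{GLOBAL}, on global regular solutions for small energy. The proof rests on Lemma \ref{KEY}, an energy inequality that does not involve the coefficient of the precession term. We use it twice. First, it shows that every operator
\[
v\longmapsto v_t-\Delta v-a\times\Delta v-(\text{lower order terms})
\]
in a suitable class $\cP$ is invertible once initial values are prescribed. This class contains the linearizations of the LLG operator and their averages. Hence the LLG operator is injective and has open range. Injectivity is uniqueness, and openness gives short-time existence. Second, applied to the solution itself, the inequality gives the a priori bound. Here the unit length constraint allows all the nonlinear terms to be estimated in one pointwise formula.

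{\bf Optimal Control of \eqref{NLP}--\eqref{CF}.} No further energy estimate is needed for this part. The same invertibility makes the state a smooth function of the control. After conjugation by $I-\Delta$ and reversal of time, the adjoint operator also belongs to $\cP$, so the weak adjoint problem is already solved.

The individual tools are known, and the simplification lies in reducing every solvability question to the one class $\cP$. Obtaining short-time existence from the inverse function theorem, by cutting off a residual in time, is an idea of Hamilton \cite{Ha}; see also \cite{MM}. The extension of the equation off the sphere and the recovery of $|m|=1$ follow \cite{CF}. Absorbing $\|\nabla m\|_{L^4}^4$ at small energy goes back to \cite{St} and is used in \cite{CF,PS}. The $H^2$ bound in Lemma \ref{APR} is a short version of estimates of the type found in \cite{CF,PS,CH}. The use of the implicit function theorem for the control-to-state map, and the duality computation in Section \ref{SOC}, are as in \cite{PS}.

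Section \ref{S2} fixes notation and states the theorems. Section \ref{S3} contains the whole proof of local and global solvability. Sections \ref{SEOC} and \ref{SOC} deal with the control problem.

\section{Function Spaces and Main Results}\label{S2}

\subsection{Function Spaces and Inequalities}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $(H^1)^*$ with $H^1=H^1(\Omega)$. The letter $C$ denotes constants depending only on $\Omega$. For $k=2,3$, let $H^k_N$ be the space of $v\in H^k(\Omega;\mathbb R^3)$ with $\partial_\eta v=0$. Put
\[
\cY=L^2(0,T;H^1),\qquad \cM=L^2(0,T;H^3_N)\cap H^1(0,T;H^1),\qquad \cW=\cY\cap H^1(0,T;(H^1)^*).
\]
We use three groups of textbook facts (see \cite{GT,LM}).

\smallskip
\noindent\emph{(a) Sobolev inequalities.} In two dimensions, $H^2\hookrightarrow L^\infty$ and
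\begin{equation}\label{LAD}
\|f\|_{L^4}^2\le C\|f\|\,\|f\|_{H^1}.
\end{equation}
By H\"older's inequality it follows that, for $k=0,1$,
\begin{equation}\label{PROD}
\|fg\|_{H^k}\le C\|f\|_{H^2}\|g\|_{H^k},\qquad \|fg\|_{H^k}\le C\|f\|_{H^1}\|g\|_{H^{k+1}}.
\end{equation}

\noindent\emph{(b) The Neumann Laplacian.} For $v,\psi\in H^1$ set $\langle\Delta v,\psi\rangle=-(\nabla v,\nabla\psi)$. Then $\Lambda=I-\Delta$ is an isomorphism $H^1\to(H^1)^*$, $H^2_N\to L^2$ and $H^3_N\to H^1$. In particular, $\|v\|+\|\Delta v\|$ is an equivalent norm on $H^2_N$. Applying Poincar\'e's inequality to $v$ minus its mean, and to $\Delta v$, which has mean zero, one gets
\begin{equation}\label{ELL}
\|\nabla v\|_{H^1}\le C\|\Delta v\|\quad(v\in H^2_N),\qquad \|\nabla v\|_{H^2}\le C\|\nabla\Delta v\|\quad(v\in H^3_N).
\end{equation}
By \eqref{LAD} and \eqref{ELL}, there is a constant $C^*=C^*(\Omega)$ such that
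\begin{equation}\label{GN}
\|\nabla v\|_{L^4}^4\le C^*\|\nabla v\|^2\|\Delta v\|^2\qquad(v\in H^2_N).
\end{equation}
We fix any such constant. This is how $C^*$ is defined in \cite{PS}.

\smallskip
\noindent\emph{(c) The heat equation.} One has $\cW\hookrightarrow C([0,T];L^2)$. For $v,w\in\cW$, the function $(v,w)$ is absolutely continuous in time, with derivative $\langle v_t,w\rangle+\langle w_t,v\rangle$. The map $v\mapsto(v_t-\Delta v,v(0))$ is an isomorphism from $\cW$ onto $L^2(0,T;(H^1)^*)\times L^2$. Since $\Lambda:\cM\to\cW$ is an isomorphism by (b), it follows that $\cM\hookrightarrow C([0,T];H^2_N)$ and that the same map is an isomorphism from $\cM$ onto $\cY\times H^2_N$.

\begin{Lem}\label{KEY}
Let $v\in\cM$ and $a\in L^\infty(\Omega_T;\mathbb R^3)$. Define $R=(R_1,R_2)$ by
\[
R_i=\partial_iv_t-\partial_i\Delta v-a\times\partial_i\Delta v.
\]
Then, for almost every $t$,
\[
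\frac{d}{dt}\|\Delta v\|^2+\|\nabla\Delta v\|^2\le\|R\|^2.
\]
\end{Lem}
\begin{proof}
We have $\Delta v\in\cW$, and $a\times\partial_i\Delta v$ is orthogonal to $\partial_i\Delta v$. Hence
\[
\frac{d}{dt}\|\Delta v\|^2=-2(\nabla v_t,\nabla\Delta v)=-2\|\nabla\Delta v\|^2-2(R,\nabla\Delta v)\le-\|\nabla\Delta v\|^2+\|R\|^2.\qedhere
\]
\end{proof}

\subsection{Main Results}

A \emph{regular solution} on $[0,\tau]$ is a function $m\in L^2(0,\tau;H^3)\cap C([0,\tau];H^2)$ that satisfies \eqref{NLP} up to time $\tau$. The equation and \eqref{PROD} then give $m_t\in L^2(0,\tau;H^1)$. Since $m\cdot m_t=0$, every regular solution satisfies $|m|=1$. We abbreviate
\[
D=\|\Delta m_0\|^2+\|u\|_{\cY}^2,\qquad E=\|\nabla m_0\|^2+\|u\|_{L^2(\Omega_T)}^2.
\]

\begin{Thm}[Local Existence]\label{LOCAL}
Let $m_0$ satisfy \eqref{IC} and let $u\in\cY$. There is $T^*\in(0,T]$, depending only on $\Omega$, $T$ and an upper bound for $D$, such that \eqref{NLP} has a regular solution on $[0,T^*]$. On any interval $[0,\tau]\subset[0,T]$ there is at most one regular solution.
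\end{Thm}

\begin{Thm}[Global Existence]\label{GLOBAL}
Let $m_0$ satisfy \eqref{IC}, let $u\in\cY$, and suppose that $C^*E\le\theta<1$. Then \eqref{NLP} has a unique regular solution on $[0,T]$, and
\begin{equation}\label{SSE}
\sup_{t\in[0,T]}\|m(t)\|_{H^2}^2+\|m\|_{L^2(0,T;H^3)}^2+\|m_t\|_{L^2(0,T;H^1)}^2\le C_\theta\,(1+T+D),
\end{equation}
where $C_\theta$ depends only on $\Omega$ and $\theta$.
\end{Thm}

\begin{Rem}
Theorem 2.2 of \cite{PS} assumes $E\le1/(16C^*)$ and bounds the left side of \eqref{SSE} by $\exp\{C(\Omega,T)(1+D)^2\}$. It follows from the case $\theta=1/16$, since
\[
C_\theta(1+T+D)\le\exp\{C_\theta(1+T)(1+D)^2\}.
\]
\end{Rem}

For the control problem, fix $m_0$ satisfying \eqref{IC} and a number $E_{mf}\ge0$ such that
\begin{equation}\label{EMF}
C^*\big(\|\nabla m_0\|^2+E_{mf}\big)<1.
\end{equation}
This includes the value $E_{mf}=1/(16C^*)-\|\nabla m_0\|^2$ used in \cite{PS}.

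\begin{Def}
The admissible controls form the set
\[
\cU_{ad}=\big\{u\in\cY:\ \|u\|^2_{L^2(\Omega_T)}\le E_{mf}\big\}.
\]
An \emph{optimal pair} $(\widetilde m,\widetilde u)$ minimizes $\cJ(m,u)$ among all pairs in which $u\in\cU_{ad}$ and $m$ is the corresponding regular solution on $[0,T]$.
\end{Def}

\begin{Thm}\label{EOC}
Under \eqref{IC} and \eqref{EMF}, an optimal pair exists.
\end{Thm}

The adjoint state of a pair $(m,u)$ is a function $\phi\in\cW$ such that $\phi(T)=m(T)-m_\Omega$ and, for all $\psi\in H^1$ and almost every $t$,
\begin{multline}\label{AP}
-\langle\phi_t,\psi\rangle+\big(\nabla(\phi+\phi\times m),\nabla\psi\big)=2\big((m\cdot\phi)\nabla m,\nabla\psi\big)+(m-m_d,\psi)\\
+\big(\Delta m\times\phi+|\nabla m|^2\phi+u\times\phi+\phi\times(m\times u)+(\phi\times m)\times u,\ \psi\big).
\end{multline}
This is the weak adjoint system of \cite{PS}.

\begin{Thm}\label{FOOC}
Assume \eqref{IC} and \eqref{EMF}, and let $(\widetilde m,\widetilde u)$ be an optimal pair. It has a unique adjoint state $\phi\in\cW$, and for all $u\in\cU_{ad}$,
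\[
\int_{\Omega_T}\Big[\big(\widetilde u+\phi\times\widetilde m+\widetilde m\times(\phi\times\widetilde m)\big)\cdot(u-\widetilde u)+\nabla\widetilde u\cdot\nabla(u-\widetilde u)\Big]\,dx\,dt\ge0.
\]
\end{Thm}

\section{Local and Global Solvability of the State Equation}\label{S3}

Write $A(m)h=m\times h-m\times(m\times h)$, so that \eqref{NLP} reads $m_t=A(m)(\Delta m+u)$. If $|m|=1$, then $\Delta|m|^2=0$, that is,
\begin{equation}\label{SPH}
m\cdot\Delta m=-|\nabla m|^2.
\end{equation}
In that case $-m\times(m\times\Delta m)=\Delta m+|\nabla m|^2m$, and the equation is the same as
\begin{equation}\label{EP}
F(m,u):=m_t-\Delta m-m\times\Delta m-|\nabla m|^2m-A(m)u=0.
\end{equation}

Conversely, suppose that $m\in\cM$ solves \eqref{EP} with $m(0)=m_0$. The scalar product with $m$ shows that $\rho=|m|^2-1$ satisfies
\[
\rho_t-\Delta\rho=2|\nabla m|^2\rho,\qquad\partial_\eta\rho=0,\qquad\rho(0)=0.
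\]
So $\frac{d}{dt}\|\rho\|^2\le4\|\nabla m\|_{L^\infty}^2\|\rho\|^2\le C\|m\|_{H^3}^2\|\rho\|^2$, and $\rho=0$ by Gronwall's inequality. Thus the regular solutions on $[0,T]$ are exactly the solutions $m\in\cM$ of
\[
\Phi_u(m):=\big(F(m,u),m(0)\big)=(0,m_0).
\]
This statement, and those below, apply with any bounded time interval in place of $[0,T]$.

\subsection{Local Existence and Uniqueness}

Let $\cP$ be the class of operators
\[
Lv=v_t-\Delta v-a\times\Delta v-Bv
\]
in which $a\in\cM$ and $B:\cM\to\cY$ is a linear map such that, for some $b\in L^2(0,T)$ and all $v\in\cM$,
\[
\|(Bv)(t)\|_{H^1}\le b(t)\|v(t)\|_{H^2}\qquad\text{for almost every }t.
\]
By \eqref{PROD}, each $L\in\cP$ is bounded from $\cM$ to $\cY$.

\begin{Lem}\label{LIN}
For $L\in\cP$, the map $v\mapsto(Lv,v(0))$ is an isomorphism from $\cM$ onto $\cY\times H^2_N$.
\end{Lem}
\begin{proof}
For $s\in[0,1]$, let $L_s$ be the operator with $(sa,sB)$ in place of $(a,B)$. Given $v\in\cM$, put $f=L_sv$ and $y=\|v\|^2+\|\Delta v\|^2$. In Lemma \ref{KEY}, with coefficient $sa$, we have $R_i=\partial_i(f+sBv)+s\,\partial_ia\times\Delta v$. Since $\|a\|_{L^\infty}+\|\nabla a\|_{L^\infty}\le C\|a\|_{H^3}$,
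\[
\|R\|+\|v_t\|\le C\|f\|_{H^1}+C\big(1+b+\|a\|_{H^3}\big)\,y^{1/2}.
\]
Adding $\frac d{dt}\|v\|^2\le\|v\|^2+\|v_t\|^2$ to the inequality of Lemma \ref{KEY} gives
\[
y'+\|\nabla\Delta v\|^2\le C\big(1+b^2+\|a\|_{H^3}^2\big)\,y+C\|f\|_{H^1}^2.
\]
The coefficient of $y$ is integrable. Gronwall's inequality therefore bounds $v$ in $L^\infty(0,T;H^2)$ and in $L^2(0,T;H^3)$, and then $L_sv=f$ bounds $v_t$ in $\cY$. Thus
\[
\|v\|_{\cM}\le K\big(\|L_sv\|_{\cY}+\|v(0)\|_{H^2}\big),
\]
with $K$ independent of $s$ and $v$. Along a segment of bounded operators with such a uniform lower bound, invertibility passes from one end to the other by Neumann series (the method of continuity, \cite[Theorem 5.2]{GT}). At $s=0$ we have the heat equation, so (c) completes the proof.
\end{proof}

\begin{Pro}\label{OPEN}
The map $F:\cM\times\cY\to\cY$ is of class $C^\infty$, and $D_mF(m,u)\in\cP$ at every point. For each $u\in\cY$, the map $\Phi_u:\cM\to\cY\times H^2_N$ is injective and has open range.
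\end{Pro}
\begin{proof}
By \eqref{PROD}, the map $(p,q)\mapsto\nabla p\cdot\nabla q$ is bounded from $\cM\times\cM$ to $L^2(0,T;H^1)$, and multiplication by an element of $\cM$ is bounded on $L^2(0,T;H^1)$. So every term of $F$ comes from a bounded multilinear map. Hence $F$ is a continuous polynomial, and in particular smooth. Its derivative is
\begin{equation}\label{DF}
D_mF(m,u)z=z_t-\Delta z-m\times\Delta z-Bz,
\end{equation}
where
\[
Bz=2(\nabla m\cdot\nabla z)\,m+z\times\Delta m+|\nabla m|^2z+z\times u-z\times(m\times u)-m\times(z\times u).
\]
Apply the first inequality in \eqref{PROD} to the term containing $\nabla z$, and the second one to the other terms, whose coefficients lie in $H^1$. For $k=0,1$ we obtain
\begin{equation}\label{BB}
\|Bz\|_{H^k}\le b\,\|z\|_{H^{k+1}},\qquad b=C\big(1+\|m\|_{H^2}\big)\big(\|m\|_{H^3}+\|u\|_{H^1}\big)\in L^2(0,T).
\end{equation}
The case $k=1$ says that $D_mF(m,u)\in\cP$. By Lemma \ref{LIN}, the derivative of $\Phi_u$ is an isomorphism at every point, so the range is open by the inverse function theorem.

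Next, $F(m_1,u)-F(m_2,u)=\overline L(m_1-m_2)$, where
\[
\overline L=\int_0^1D_mF\big(sm_1+(1-s)m_2,u\big)\,ds.
\]
Averaging $a$, $B$ and $b$ over $s$ shows that $\overline L\in\cP$. If $\Phi_u(m_1)=\Phi_u(m_2)$, then Lemma \ref{LIN} gives $m_1=m_2$.
\end{proof}

We now derive the a priori bound. For a regular solution on $[0,\tau]$, put $I(\tau)=\int_0^\tau\|\Delta m\|^2\,dt$.

\begin{Lem}\label{APR}
There is $C_0=C_0(\Omega)$ such that every regular solution on $[0,\tau]\subset[0,T]$ satisfies
\[
\sup_{[0,\tau]}\|\Delta m\|^2+\int_0^\tau\big(\|\nabla\Delta m\|^2+\|m_t\|_{H^1}^2\big)\,dt\le C_0D\exp\Big\{C_0\big(I(\tau)+\|u\|_{L^2(\Omega_T)}^2\big)\Big\}.
\]
\end{Lem}
\begin{proof}
Take $v=a=m$ in Lemma \ref{KEY}. By \eqref{EP},
\[
R_i=\partial_im\times\Delta m+\partial_i\big(|\nabla m|^2m+A(m)u\big).
\]
We have $|m|=1$, and $|\nabla m|^2\le|\Delta m|$ by \eqref{SPH}. So, pointwise,
\[
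|R|\le C|\Delta m|^{1/2}\big(|\nabla^2m|+|u|\big)+C|\nabla u|.
\]
Put $y=\|\Delta m\|^2$. The Cauchy--Schwarz inequality, \eqref{LAD} and \eqref{ELL} give
\begin{align}
\|R\|^2&\le C\|\Delta m\|\big(\|\Delta m\|\,\|\nabla\Delta m\|+\|u\|\,\|u\|_{H^1}\big)+C\|\nabla u\|^2\notag\\
&\le\tfrac12\|\nabla\Delta m\|^2+C\big(y+\|u\|^2\big)\,y+C\|u\|_{H^1}^2.\label{RR}
\end{align}
Therefore
\[
y'+\tfrac12\|\nabla\Delta m\|^2\le C\big(y+\|u\|^2\big)\,y+C\|u\|_{H^1}^2,
\]
and Gronwall's inequality gives the stated bound for $\sup y$ and $\int_0^\tau\|\nabla\Delta m\|^2\,dt$. Integrating \eqref{RR} gives a bound of the same form for $\int_0^\tau\|R\|^2\,dt$. Finally, $\|\nabla m_t\|\le2\|\nabla\Delta m\|+\|R\|$ by the definition of $R$, and $\|m_t\|\le C(\|\nabla\Delta m\|+\|u\|)$ by \eqref{NLP} and \eqref{ELL}.
\end{proof}

\begin{Pro}\label{CONT}
Let $m_0$ satisfy \eqref{IC}, and let $u\in\cY$ and $0<S\le T$. Suppose that $I(\tau)$ is bounded uniformly over all regular solutions on intervals $[0,\tau]\subset[0,S]$. Then there is a regular solution on $[0,S]$.
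\end{Pro}
\begin{proof}
\emph{Step 1: A solution exists for a short time.} Let $w\in\cM$ solve the heat equation with $w(0)=m_0$, and put $g=F(w,u)$. Then $(g,m_0)$ lies in the range of $\Phi_u$, which is open. As $\tau\downarrow0$, the functions $g\,\mathbf 1_{(\tau,T)}$ converge to $g$ in $\cY$. So for small $\tau>0$ there is $m\in\cM$ with
\[
\Phi_u(m)=\big(g\,\mathbf 1_{(\tau,T)},\,m_0\big).
\]
Its restriction to $[0,\tau]$ is a regular solution. This step uses only \eqref{IC} and $u\in\cY$.

\emph{Step 2: Continuation.} Let $\tau^*$ be the supremum of those $\tau\le S$ for which a regular solution on $[0,\tau]$ exists. By the injectivity in Proposition \ref{OPEN}, these solutions are restrictions of a single function $m$. By the hypothesis, Lemma \ref{APR} and \eqref{ELL},
\[
m\in L^2(0,\tau^*;H^3_N)\cap H^1(0,\tau^*;H^1)\subset C([0,\tau^*];H^2_N).
\]
Thus $m$ is a regular solution on $[0,\tau^*]$, and $m(\tau^*)$ satisfies \eqref{IC}. If $\tau^*<S$, Step 1 started at time $\tau^*$ prolongs $m$, contrary to the definition of $\tau^*$.
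\end{proof}

\begin{proof}[Proof of Theorem \ref{LOCAL}]
Uniqueness is the injectivity in Proposition \ref{OPEN}. Put $K=C_0De^{C_0(1+D)}$ and take $0<T^*\le\min\{T,1/(1+K)\}$. If a regular solution reached $I(\tau)=1$ at a time $\tau\le T^*$, Lemma \ref{APR} would give $1=I(\tau)\le\tau K<1$. Hence $I<1$ up to time $T^*$, and Proposition \ref{CONT} applies with $S=T^*$.
\end{proof}

\subsection{Global Existence}

\begin{proof}[Proof of Theorem \ref{GLOBAL}]
Let $m$ be a regular solution on $[0,\tau]\subset[0,T]$, and put $H=\Delta m+u$. The vectors $m\times H$ and $m\times(m\times H)$ are orthogonal and have equal length. So \eqref{NLP} gives
\[
|m_t|^2=2|m\times H|^2=2\,m_t\cdot H.
\]
Consequently,
\[
\frac d{dt}\|\nabla m\|^2=-2(m_t,H-u)=\|u\|^2-\|m_t-u\|^2.
\]
It follows that $\|\nabla m(t)\|^2\le E$ for $t\le\tau$, and that $\|m_t\|_{L^2(\Omega_\tau)}\le2\sqrt E$. Since $|m\times\Delta m|\le|m_t|/\sqrt2+|u|$, we also get
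\[
\|m\times\Delta m\|_{L^2(\Omega_\tau)}^2\le(\sqrt2+1)^2E\le6E.
\]
Now split $\Delta m$ into its components orthogonal and parallel to $m$. By \eqref{SPH} and \eqref{GN},
\[
\|\Delta m\|^2=\|m\times\Delta m\|^2+\|\nabla m\|_{L^4}^4\le\|m\times\Delta m\|^2+\theta\|\Delta m\|^2.
\]
Hence $I(\tau)\le6E/(1-\theta)$. Proposition \ref{CONT} gives a regular solution on $[0,T]$, which is unique by Proposition \ref{OPEN}. Because $E<1/C^*$, the exponent in Lemma \ref{APR} is bounded in terms of $\Omega$ and $\theta$. That lemma, \eqref{ELL} and $|m|=1$ give \eqref{SSE}.
\end{proof}

\section{Existence of an Optimal Control}\label{SEOC}

\begin{proof}[Proof of Theorem \ref{EOC}]
The set $\cU_{ad}$ is nonempty, convex and closed in $\cY$, and Theorem \ref{GLOBAL} applies to all its elements with one value of $\theta$. Let $(m_n,u_n)$ be a minimizing sequence. It is bounded in $\cM\times\cY$, by $\|u_n\|_{\cY}^2\le2\cJ(m_n,u_n)$ and \eqref{SSE}. So a subsequence converges weakly to some $(\widetilde m,\widetilde u)\in\cM\times\cU_{ad}$, with $\widetilde m(0)=m_0$. As $\cM\hookrightarrow H^1(\Omega_T)$, Rellich's theorem lets us assume that $m_n\to\widetilde m$ almost everywhere.

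The matrices $A(m_n)$ are uniformly bounded and converge almost everywhere, while $\Delta m_n+u_n$ converges weakly in $L^2(\Omega_T)$. Their product therefore converges weakly, and $\widetilde m_t=A(\widetilde m)(\Delta\widetilde m+\widetilde u)$. Finally, $\cJ$ is convex and continuous on $\cM\times\cY$, hence weakly lower semicontinuous. Thus $(\widetilde m,\widetilde u)$ is optimal.
\end{proof}

\section{The First-Order Optimality Condition}\label{SOC}

Let $\cU$ be the set of $u\in\cY$ for which $C^*E<1$. It is open in $\cY$ and contains $\cU_{ad}$. For $u\in\cU$, let $m=G(u)$ be the solution given by Theorem \ref{GLOBAL}, and let $L=D_mF(m,u)$. By Proposition \ref{OPEN} and Lemma \ref{LIN}, the implicit function theorem applies to the equation $\Phi_u(m)=(0,m_0)$. Together with uniqueness, it shows that $G:\cU\to\cM$ is of class $C^\infty$, and that $z=G'(u)h$ is determined by
\begin{equation}\label{LS}
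Lz=A(m)h,\qquad z(0)=0.
\end{equation}

\begin{Lem}\label{ADJ}
For $u\in\cU$, the pair $(G(u),u)$ has a unique adjoint state $\phi\in\cW$.
\end{Lem}
\begin{proof}
Let $B$ be as in \eqref{DF}. By the scalar triple product identity, the right side of \eqref{AP} equals $(\phi,B\psi)+(m-m_d,\psi)$. So \eqref{AP} is the equation
\begin{equation}\label{AP2}
-\phi_t-\Delta(\phi+\phi\times m)-B^*\phi=m-m_d\qquad\text{in }L^2(0,T;(H^1)^*).
\end{equation}
Here $B(t)^*:L^2\to(H^1)^*$ has norm at most $b(t)$, by \eqref{BB} with $k=0$.

Write $\phi=\Lambda v$ with $v\in\cM$, and apply $\Lambda^{-1}$ to \eqref{AP2}. Since $-\Lambda^{-1}\Delta=I-\Lambda^{-1}$ and $\phi\times m=m\times\Delta v-m\times v$, we obtain the equivalent problem
\[
-v_t-\Delta v+m\times\Delta v-\widehat Bv=\Lambda^{-1}(m-m_d),\qquad v(T)=\Lambda^{-1}\big(m(T)-m_\Omega\big),
\]
where
\[
\widehat Bv=m\times v+\Lambda^{-1}\big(\Lambda v\times m+B^*\Lambda v\big),\qquad\|\widehat Bv\|_{H^1}\le C\big(\|m\|_{H^2}+b\big)\|v\|_{H^2}.
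\]
The data lie in $\cY\times H^2_N$. After the substitution $t\mapsto T-t$, the operator belongs to $\cP$, with $a(t)=-m(T-t)$. Lemma \ref{LIN} gives a unique $v\in\cM$, and hence a unique $\phi\in\cW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FOOC}]
Let $\phi$ be the adjoint state of $(\widetilde m,\widetilde u)$ given by Lemma \ref{ADJ}. For $u\in\cU_{ad}$, put $h=u-\widetilde u$ and $z=G'(\widetilde u)h$. Since $\cU_{ad}$ is convex, the derivative of $\cJ(G(\cdot),\cdot)$ at $\widetilde u$ in the direction $h$ is nonnegative:
\begin{equation}\label{VI}
\int_0^T\big[(\widetilde u,h)+(\nabla\widetilde u,\nabla h)\big]\,dt+\int_0^T(\widetilde m-m_d,z)\,dt+\big(\phi(T),z(T)\big)\ge0.
\end{equation}
Test \eqref{AP2} with $z$ and integrate by parts in space and time. By \eqref{DF} and \eqref{LS}, the last two terms of \eqref{VI} add up to
\[
\int_0^T(\phi,Lz)\,dt=\int_0^T\big(\phi,A(\widetilde m)h\big)\,dt=\int_0^T\big(\phi\times\widetilde m+\widetilde m\times(\phi\times\widetilde m),\,h\big)\,dt.
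\]
Inserting this into \eqref{VI} gives the stated inequality.
\end{proof}

\end{document}
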